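# Counting nearly optimal controls near a broken extremal on a variable time interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an optimal control problem with $C^3$ data, a variable time interval, endpoint constraints and regular mixed equality constraints. The controls fall into finitely many modes, and the mode may change only at the nodes of a uniform grid of step $h$. We count the mode sequences that are optimal within $\varepsilon$ near a broken extremal which changes mode at each corner and satisfies Osmolovskii's sufficient condition. Under strict complementarity and a constraint qualification for a fixed sequence, the lowest costs are indexed by lattice points and Young diagrams, and the count obeys a formula of Hardy–Ramanujan type for $h^2\ll\varepsilon\ll h$. Without these two assumptions, for compact control sets and endpoint constraints met within $\varepsilon$, we find the asymptotics of the logarithm of the count for $h\ll\varepsilon\ll1$.

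**Keywords:** broken extremal, second order sufficient conditions, critical cone, quadratic form, mixed-integer control, partitions, theta function.

## 1. Introduction

In this paper we ask how many nearly optimal controls surround a broken extremal when switching is allowed only at the nodes of a grid. The second order theory of broken extremals is presented in Milyutin and Osmolovskii (1998) and Osmolovskii (2004), and was carried over to a variable time interval in Osmolovskii (2009). See also Agrachev, Stefani and Zezza (2002), Osmolovskii and Maurer (2012), Osmolovskii (2026) and Agrachev and Motta (2026). The sufficient condition involves a quadratic form $\Omega$ and one number $D^k$ for each corner. The optimality test uses only their positivity. We show that their values answer the counting question.

The problem is that of Osmolovskii (2009). With $p=(t_0,x(t_0),t_1,x(t_1))$, it reads

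$$J(p)\to\min,\qquad F(p)\le0,\quad K(p)=0,\quad p\in\mathcal P,\tag{1}$$

$$\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad (t,x,u)\in\mathcal Q.\tag{2}$$

The sets $\mathcal P,\mathcal Q$ are open, all data are of class $C^3$, and $g_u$ has full row rank where $g=0$. We suppose that $\mathcal Q$ is a union of $\mu$ disjoint open sets, called *modes*. This covers finite control sets, such as the vertices of a polyhedron, and problems with both integer and continuous controls.

Divide the time interval into $N$ equal cells. A *grid schedule* assigns a mode to each cell. Let $\mathcal N_N(\varepsilon)$ be the number of grid schedules that can be followed, near a given extremal with $s$ corners, at an extra cost of at most $\varepsilon$. Let $h$ be the cell length on the interval of the extremal. Under the sufficient condition and the regularity Condition $\mathcal R$ of Section 2, we prove that for $h^2\ll\varepsilon\ll h$

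$$\mathcal N_N(\varepsilon)\sim\sqrt{\frac{D^1\cdots D^s}{\det G}}\;\frac{e^{X}}{\sqrt{2\pi X}},\qquad X=\frac{\varkappa\sqrt\varepsilon}{h},\qquad \varkappa=\pi\sqrt{\frac23\sum_{k=1}^s\frac1{D^k}}.\tag{3}$$

Here $G$ is the matrix of $\Omega$ reduced to the shifts of the corners. Thus the numbers $D^k$ alone determine the exponent, and $\Omega$ determines the constant factor. We also find the individual costs on the scale $h^2$. Finally, for compact control sets, we find the exponent of an analogous count without Condition $\mathcal R$, allowing nonunique and abnormal multipliers.

Earlier work on grid controls mostly estimates the error of the best one; see Veliov (1997) and Sager, Bock and Diehl (2012). The costs of all bang-bang grid controls were studied numerically for a quantum system by Day et al. (2019), and partition functions of control problems appear in Beato, Patil and Bukov (2024). We know of no earlier asymptotic formula for the number of nearly optimal grid controls.

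Several ingredients are borrowed. The change of time is that of Osmolovskii (2009). The violation function and the method of estimating it from below by a quadratic order come from Levitin, Milyutin and Osmolovskii (1978) and Osmolovskii (2004). We need a sharper estimate, which is two-sided and has a cubic remainder. The coding of binary words by an integer and a partition is classical and underlies combinatorial proofs of Jacobi's triple product identity; see Wright (1965). We also use the theorems of Hardy and Ramanujan (1918) and Ingham (1941).

## 2. Broken extremals and schedules

Fix an admissible trajectory $(\hat x,\hat u)$ on $\Delta=[\tau_0,\tau_1]$ whose closed graph lies in $\mathcal Q$. Its control is piecewise Lipschitz, with discontinuities at interior points $\tau^1<\dots<\tau^s$, $s\ge1$. **We assume throughout that the mode changes at each $\tau^k$.** One-sided values at $\tau^k$ carry the superscripts $k\pm$, and $[\cdot]^k$ denotes the jump.

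We write every trajectory on $\Delta$ by the substitution $t=t_0+v(\tau-\tau_0)$. With $y=(v,t,x)$ and $w=(y,u)$, the system becomes

$$\dot y=\varphi(y,u):=(0,\,v,\,vf(t,x,u)),\qquad g(y,u)=0.\tag{4}$$

The reference state is $\hat y=(1,\tau,\hat x)$. From now on $p=(y(\tau_0),y(\tau_1))$. Derivatives without arguments are taken along the reference trajectory.

Put $l=\alpha_0J+\alpha F+\beta K$ and $\bar H=\psi\varphi-\nu g$. Let $U(\tau)$ be the set of controls allowed by (2) at $(\tau,\hat x(\tau))$. A *multiplier* is a tuple $\lambda=(\alpha_0,\alpha,\beta,\psi,\nu)$, with $\psi$ Lipschitz, such that

$$\begin{gathered}\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(\hat p)=0,\quad\psi(\tau_0)=l_{y_0},\quad\psi(\tau_1)=-l_{y_1},\\ \dot\psi=-\bar H_y,\quad\bar H_u=0,\quad\psi\varphi(\hat y,u)\le\psi\varphi(\hat y,\hat u)\ \text{ for }u\in U(\tau).\end{gathered}\tag{5}$$

Put $|\lambda|=\alpha_0+\sum\alpha_i+\sum|\beta_j|$, and let $M_0$ be the set of multipliers with $|\lambda|=1$. We recall from Osmolovskii (2009) that $M_0$ is a finite-dimensional compact set, that $\psi\varphi(\hat y,\hat u)\equiv0$, and that

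$$D^k(\lambda):=\dot\psi^{k-}\varphi^{k+}-\dot\psi^{k+}\varphi^{k-}\ge0.\tag{6}$$

We call a multiplier *strict* if:

- all $D^k(\lambda)$ are positive;
- for every $\tau\in\Delta$, the maximum in (5) is attained only at the one-sided values of $\hat u$;
- $-\bar H_{uu}$ is positive definite on $\ker g_u$ everywhere, including both sides of each corner.

The sum of a multiplier and a strict multiplier is strict.

Let $\mathcal Z$ be the Hilbert space of triples $\bar z=(\bar\xi,\bar y,\bar u)$, with $\bar\xi\in\mathbb R^s$, $\bar u\in L^2$ and $\bar y$ absolutely continuous between the corners, such that

$$\dot{\bar y}=\varphi_w\bar w,\qquad g_w\bar w=0,\qquad[\bar y]^k=[\varphi]^k\bar\xi_k.$$

Its norm is given by $\|\bar z\|^2=|\bar\xi|^2+|\bar y(\tau_0)|^2+\|\bar u\|_2^2$. Since $\psi\bar y$ is constant, $l_p\bar p=0$ on $\mathcal Z$. Let $F_a$ be the vector of active inequality constraints. The *critical cone* $\mathcal K\subset\mathcal Z$ is defined by $J'\bar p\le0$, $F_a'\bar p\le0$, $K'\bar p=0$. The quadratic form is

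$$\Omega(\lambda,\bar z)=\langle l_{pp}\bar p,\bar p\rangle-\int_\Delta\langle\bar H_{ww}\bar w,\bar w\rangle\,d\tau+\sum_k\Big(D^k\bar\xi_k^2+[\dot\psi]^k(\bar y^{k-}+\bar y^{k+})\bar\xi_k\Big).\tag{7}$$

By Lemma 4.1 and Theorem 4.1 of Osmolovskii (2009), these are the cone and the form of problem (1)–(2) after an invertible change of variables. In the present variables, $\bar\xi_k$ is the advance of the $k$th corner relative to the grid. The sufficient condition of that paper is the following.

**Condition $\mathcal B$:** there are a nonempty compact set $M\subset M_0$ of strict multipliers and a number $c>0$ such that $\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge c\|\bar z\|^2$ on $\mathcal K$.

For the finer results, the endpoint constraints must be solvable without changing the schedule.

**Condition $\mathcal R$:** the map $\bar z\mapsto(F_a'\bar p,K'\bar p)$ is surjective on $\{\bar z\in\mathcal Z:\bar\xi=0\}$, and the multipliers of the active inequalities are positive.

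Condition $\mathcal R$ holds, for example, for a fixed initial point and a free final state. Under $\mathcal B$ and $\mathcal R$, the identity $l_p\bar p=0$ shows that $M_0$ is a single point with $\alpha_0>0$, and that $\mathcal K$ is the subspace $F_a'\bar p=0$, $K'\bar p=0$. In this case we **rescale the multiplier so that $\alpha_0=1$** and define a positive definite $s\times s$ matrix $G$ by

$$\langle G\xi,\xi\rangle=\min\{\Omega(\lambda,\bar z):\bar z\in\mathcal K,\ \bar\xi=\xi\}.\tag{8}$$

Fix a compact neighborhood $\mathcal C\subset\mathcal Q$ of the closed graph of $(\hat x,\hat u)$, and a number $\rho>0$.

DEFINITION 2.1 A *process* is a solution of (4) with $(t,x,u)\in\mathcal C$ a.e. and $\|y-\hat y\|_\infty\le\rho$. It is *admissible* if it satisfies the endpoint constraints. Its *violation* is $\max_{i,j}\{0,\,J(p)-J(\hat p),\,F_i(p),\,|K_j(p)|\}$. Its *schedule* is its mode as a function of $\tau$.

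Put $h=(\tau_1-\tau_0)/N$. Grid schedules are those that are constant between the nodes $\tau_0+ih$. The grid therefore dilates with the time interval, and the control within a mode is not discretized.

DEFINITION 2.2 Let $V(\sigma)$ be the infimum of $J(p)-J(\hat p)$ over admissible processes with schedule $\sigma$, where $\inf\emptyset=+\infty$. Then $\mathcal N_N(\varepsilon)$ is the number of grid schedules with $V(\sigma)\le\varepsilon$, and $\mathcal N^*_N(\varepsilon)$ is the number of grid schedules of processes with violation at most $\varepsilon$.

Fix a small $\eta>0$, specified in Section 4, so that the *windows* $|\tau-\tau^k|<\eta$ are disjoint and interior to $\Delta$. A measurable schedule divides $\Delta$ into three kinds of sets:

- $T$, where its mode is the reference mode;
- $W_k$, the part of the $k$th window where its mode is the reference mode from the other side of $\tau^k$;
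- $R$, the rest.

Put $W=\bigcup W_k$. A grid schedule is *simple* if $R$ has measure zero.

In the $k$th window, a simple schedule is a word in two letters, $-$ and $+$, which stand for the modes before and after the corner. Continue it by $-$ to the left and by $+$ to the right. Let $Y_k$ be the Young diagram with one row for each letter $+$, of length equal to the number of letters $-$ to its right. Replacing an adjacent pair $+-$ by $-+$ removes one box. After $|Y_k|$ replacements the word has a single switch, at the node

$$\tau^k+(m_k-\theta_k)h,\qquad m_k\in\mathbb Z,$$

where $\theta_k$ is the fractional part of $(\tau^k-\tau_0)/h$. Every pair consisting of an integer and a diagram arises from exactly one infinite word of this kind. We call $(m,Y)=(m_k,Y_k)_{k=1}^s$ the *code* of the schedule.

## 3. The number of nearly optimal schedules

All statements hold for every sufficiently small fixed $\rho$, as $N\to\infty$. The vector $\theta\in[0,1)^s$ depends on $N$. Under $\mathcal B$ and $\mathcal R$, define the *energy* of a code by

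$$\mathcal E_\theta(m,Y)=\tfrac12\langle G(m-\theta),m-\theta\rangle+\sum_kD^k|Y_k|.$$

Let $\mathcal E^{(1)}_\theta\le\mathcal E^{(2)}_\theta\le\dots$ be the energies of all codes, and $V_N^{(1)}\le V_N^{(2)}\le\dots$ the values of $V$ on all grid schedules, both listed with multiplicity.

THEOREM 3.1 *Let Conditions $\mathcal B$ and $\mathcal R$ hold. Then, for every fixed $j$,*

$$V_N^{(j)}=h^2\mathcal E_\theta^{(j)}+O(h^3).\tag{9}$$

*For every fixed $\zeta>0$, the sum over all grid schedules satisfies*

$$\sum_\sigma e^{-\zeta V(\sigma)/h^2}=\frac{\sum_{m\in\mathbb Z^s}e^{-\zeta\langle G(m-\theta),m-\theta\rangle/2}}{\prod_{k=1}^s\prod_{n\ge1}\big(1-e^{-\zeta nD^k}\big)}+o(1).\tag{10}$$

Thus $D^k$ is a spacing between cost levels. For $j=1$, formula (9) identifies the loss caused by the grid with half the squared $G$-distance from $h\theta$ to $h\mathbb Z^s$, up to $O(h^3)$.

THEOREM 3.2 *Let Conditions $\mathcal B$ and $\mathcal R$ hold, let $\varepsilon\to0$ and $\varepsilon/h^2\to\infty$.*

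*(a) We have $\log\mathcal N_N(\varepsilon)\sim\varkappa\sqrt\varepsilon/h$.*

*(b) If also $\varepsilon/h\to0$, then (3) holds, and for large $N$ all the counted schedules are simple. If one of them is chosen uniformly at random, then $\big(\varkappa h/(2\sqrt\varepsilon)\big)^{1/2}m$ converges in law to the centered Gaussian vector with covariance $G^{-1}$.*

Without Condition $\mathcal R$ there may be no admissible process with a grid schedule, so we use $\mathcal N_N^*$.

THEOREM 3.3 *Let Condition $\mathcal B$ hold. Suppose that $\mathcal C$ contains all $(t,x,u)\in\mathcal Q$ with $g=0$ and $(t,x)$ in some neighborhood of the graph of $\hat x$. If $\varepsilon\to0$ and $\varepsilon/h\to\infty$, then*

$$\log\mathcal N_N^*(\varepsilon)\sim\frac{\varkappa^*\sqrt\varepsilon}{h},\qquad\varkappa^*=\pi\sqrt{\tfrac23}\,\sup\sum_k\sqrt{\bar a_k}\in(0,\infty).$$

*The supremum is taken over $\bar a\in\mathbb R_+^s$ and $\bar z\in\mathcal K$ such that*

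$$\max_{\lambda\in M_0}\Big(\tfrac12\Omega(\lambda,\bar z)+\sum_kD^k(\lambda)\bar a_k\Big)\le1.\tag{11}$$

If $M_0=\{\lambda\}$, the supremum equals $(\sum_k1/D^k(\lambda))^{1/2}$.

EXAMPLE 3.1 Steer $\ddot x=u\in\{-1,1\}$ from rest at $0$ to rest at $1$, with $t_0=0$ and $J=t_1-t_0$. The optimal duration is $2$ and $\mathcal K=\{0\}$. The only element of $M_0$ has $\alpha_0=1/5$ and $D^1=2/5$. Hence $\log\mathcal N_N^*(\varepsilon)\sim\pi N\sqrt{5\varepsilon/12}$ for $1/N\ll\varepsilon\ll1$.

EXAMPLE 3.2 On the fixed interval $[-1,1]$, let $\dot x=u\in\{0,1\}$, $x(-1)=0$, and minimize

$$\int_{-1}^1\big(x(x-t)-tu\big)\,dt-\tfrac12x(1)-(x(1)-1)^2,$$

where the integral is an additional state. The extremal $\hat x=\max(t,0)$ satisfies $\mathcal B$ and $\mathcal R$, with $D^1=G=1$. We show at the end of Section 4 that (3) fails for $\varepsilon=c_*h$, for every small fixed $c_*>0$. So the restriction $\varepsilon/h\to0$ in Theorem 3.2(b) is sharp.

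## 4. Proofs

We first estimate the cost of an arbitrary measurable schedule from both sides, and then count codes. The letters $c,C$ denote positive constants independent of the process, the schedule, $N$ and $\varepsilon$.

**Expansion of the Lagrange function.** Let $\chi_k$ equal $1$ on the part of $W_k$ to the left of $\tau^k$, $-1$ on the part to the right, and $0$ elsewhere. Put

$$\xi_k=\int\chi_k,\qquad I_k=\int_{W_k}|\tau-\tau^k|,\qquad a_k=I_k-\tfrac12\xi_k^2,\qquad I=\sum_kI_k,\qquad S=\sum_k\int_{W_k}|\tau-\tau^k|^2.$$

Moving the two parts of $W_k$ next to $\tau^k$ shows that $a_k\ge0$ and $|W_k|\le2\sqrt{I_k}$.

Let $\Pi(\tau)$ be the orthogonal projector onto $\ker g_u$, let $g_u^\dagger$ be the pseudoinverse of $g_u$, and put $A=\varphi_y-\varphi_ug_u^\dagger g_y$. An element of $\mathcal Z$ is determined by arbitrary *data* $(\bar\xi,\bar y(\tau_0),b)$ with $b=\Pi b\in L^2$, through

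$$\bar u=b-g_u^\dagger g_y\bar y,\qquad\dot{\bar y}=A\bar y+\varphi_ub$$

and the jump conditions. With this $\bar u$, write $q(\bar y,b)=-\frac12\langle\bar H_{ww}\bar w,\bar w\rangle$.

The symbol $\delta$ denotes a deviation from the reference trajectory. Put

$$L(\tau,y,u)=-\psi(\tau)\varphi(y,u)-\dot\psi(\tau)(y-\hat y(\tau)).$$

Along a process, $L=-\frac{d}{d\tau}(\psi\,\delta y)$. The transversality conditions therefore give

$$\delta l=\int_\Delta L\,d\tau+\tfrac12\langle l_{pp}\delta p,\delta p\rangle+O(|\delta p|^3).\tag{12}$$

On $T$ put $\tilde u=\delta u$. On $W_k$, with $\pm$ the sign of $\chi_k$, put

$$\tilde u=u-\hat u^{k\pm},\qquad L_k=D^k|\tau-\tau^k|+\chi_k[\dot\psi]^k\delta y.$$

LEMMA 4.1 *Along every process, uniformly for multipliers in a bounded set,*

$$\tilde u=\Pi\tilde u-g_u^\dagger g_y\delta y+O(|\delta w|^2),\qquad L=q(\delta y,\Pi\tilde u)+O(|\delta w|^3)\quad\text{on }T,\tag{13}$$

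$$L=L_k+L(\tau^k\pm,y,u)+O\big(|\tau-\tau^k|(|\tau-\tau^k|+|\delta y|+|\tilde u|)\big)\quad\text{on }W_k.\tag{14}$$

*Let $\Lambda$ be a compact set of strict multipliers. There are $c,C_0>0$, independent of $\eta$, such that for small $\eta,\rho$ and all $\lambda\in\Lambda$*

$$\begin{aligned}L&\ge c|\tilde u|^2-C_0|\delta y|^2&&\text{on }T,\\ L&\ge L_k+c|\tilde u|^2-C_0(|\delta y|^2+|\tau-\tau^k|^2)&&\text{on }W_k.\end{aligned}\tag{15}$$

*For fixed $\eta$ and all small $\rho$, also $L\ge c_\eta>0$ on $R$.*

*Proof.* Relations (13) are Taylor's formulas for $g$ and $\bar H$, since $\psi\varphi=\bar H$ where $g=0$.

For (14), let $\tau=\tau^k+r$ with $r<0$. Substitute into $L$ the expansions

$$\psi(\tau)=\psi(\tau^k)+r\dot\psi^{k-}+O(r^2),\qquad\dot\psi(\tau)=\dot\psi^{k-}+O(r),$$

$$y-\hat y(\tau^k)=\delta y+r\varphi^{k-}+O(r^2),\qquad\varphi(y,u)=\varphi^{k+}+O(|r|+|\delta y|+|\tilde u|).$$

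Up to the stated error, $L-L(\tau^k+,y,u)$ equals $[\dot\psi]^k\delta y+r(\dot\psi^{k+}\varphi^{k-}-\dot\psi^{k-}\varphi^{k+})$, which is $L_k$. The case $r>0$ is symmetric.

For small $\tilde u$, the first inequality in (15) follows from (13) and the definiteness of $\bar H_{uu}$. For $\tilde u$ bounded away from zero, it follows from compactness and the strict maximum condition, because the second maximizer at a corner has a different mode. This argument also applies at $\tau^k\pm$. Together with (14) and Young's inequality, it gives the second inequality. The bound on $R$ follows from compactness and the strict maximum condition in the same way. ∎

LEMMA 4.2 *Let $0<r\le1\le B$ and $b=\Pi b$. Suppose that a process satisfies*

$$\delta\dot y=A\delta y+\varphi_ub+\sum_k[\varphi]^k\chi_k+\omega,\tag{16}$$

*with $\|\delta y\|_\infty,\|b\|_2,\sqrt I\le r$ and $\|b\|_\infty\le Br$. Let $\bar z\in\mathcal Z$ have data $(\xi,\delta y(\tau_0),b)$. Then $\|\bar z\|\le Cr$,*

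$$|\delta p-\bar p|\le C(r^2+\|\omega\|_1),\qquad\|\delta y\|_\infty\le C(\|\bar z\|+\sqrt I+\|\omega\|_1),\tag{17}$$

*and, with constants independent of $B$,*

$$\tfrac12\langle l_{pp}\delta p,\delta p\rangle+\int_\Delta q(\delta y,b)+\sum_k\int_{W_k}L_k=\tfrac12\Omega(\lambda,\bar z)+\sum_kD^ka_k+O(Br^3+r\|\omega\|_1).\tag{18}$$

*Proof.* Gronwall's inequality gives $\|\bar z\|+\|\bar y\|_\infty\le Cr$. The function

$$Z_k(\tau)=\int_{\tau_0}^\tau\chi_k-\xi_k\mathbf 1_{\{\tau>\tau^k\}}$$

vanishes outside the $k$th window, and satisfies $0\le Z_k\le|W_k|$ and $\int Z_k=I_k$. The difference $d=\delta y-\bar y-\sum[\varphi]^kZ_k$ is absolutely continuous, vanishes at $\tau_0$, and solves

$$\dot d=Ad+A\sum[\varphi]^kZ_k+\omega.$$

Hence $\|d\|_\infty\le C(I+\|\omega\|_1)$. This proves (17). It also allows us to replace $\delta p,\delta y$ by $\bar p,\bar y$ in the first two terms of (18), within the stated error. Here $Z_k$ is paired with $\|b\|_\infty$, and $d$ with $\|b\|_1\le Cr$.

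Since $|\dot{\bar y}|\le CBr$, in the $k$th window we have

$$\delta y=\bar y^{k-}+[\varphi]^k\int_{\tau_0}^\tau\chi_k+O(Br|\tau-\tau^k|+\|d\|_\infty).$$

Multiply by $\chi_k$ and integrate. The main term is $\xi_k\bar y^{k-}+\frac12\xi_k^2[\varphi]^k=\frac12\xi_k(\bar y^{k-}+\bar y^{k+})$. Comparison with (7) gives (18). ∎

**The lower estimate.**

PROPOSITION 4.1 *Let Condition $\mathcal B$ hold, and let $\Lambda\supset M$ be a compact set of strict multipliers. For every small $\eta$ we have $2C_0\eta\le D^k$ on $\Lambda$, and there are $\rho,\varepsilon_0,C>0$ with the following property. Every process with violation at most $\varepsilon\in[0,\varepsilon_0]$ satisfies*

$$\|\delta y\|_\infty^2+I+|R|\le C\varepsilon,\tag{19}$$

*and there is $\bar z'\in\mathcal K$ such that*

$$\tfrac12\Omega(\lambda,\bar z')+\sum_kD^k(\lambda)a_k\le\delta l+C_0S+C\varepsilon^{3/2}\quad\text{for all }\lambda\in\Lambda.\tag{20}$$

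*Under Condition $\mathcal R$, one can take $\bar\xi'=\xi$.*

*Proof.* Choose $c_1>0$ so that $\max_M\Omega\ge4c_1\|\cdot\|^2$ on $\mathcal K$ and $D^k\ge2c_1$ on $\Lambda$. Fix $\eta$ with $C_0\eta\le c_1$. Define $r\ge0$ by

$$r^2=\|\delta y\|_\infty^2+\int_{T\cup W}|\tilde u|^2+I+|R|.$$

We may assume $r>0$. Since $\delta l\le|\lambda|\varepsilon$, formula (12) and Lemma 4.1 give $r^2\le C(\varepsilon+\rho)$. We shall choose a large $B$, and then $\rho,\varepsilon_0$ so that $Br$ is small. Until then, constants do not depend on $B$.

Put

$$T_0=\{\tau\in T:|\tilde u|\le Br\},\qquad b=\mathbf 1_{T_0}\Pi\tilde u,$$

$$\Gamma=\int_{(T\setminus T_0)\cup W}|\tilde u|^2+|R|,\qquad\vartheta=Br^3+\Gamma/B.$$

The remainder $\omega$ defined by (16) is bounded by a constant times

- $|\delta w|^2$ on $T_0$;
- $|\tilde u|\le|\tilde u|^2/(Br)$ on $T\setminus T_0$;
- $|\tau-\tau^k|+Br+|\tilde u|^2/(Br)$ on $W_k$;
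- $1$ on $R$.

As $|W|\le Cr$, it follows that $r\|\omega\|_1\le C\vartheta$.

In (12), use (13) on $T_0$ and the lower bounds of Lemma 4.1 elsewhere. Outside $T_0$ we have $|q(\delta y,b)|\le Cr^2$. Moreover, $r^2|T\setminus T_0|\le\Gamma/B^2$ and $r^2|W\cup R|\le Cr^3$. With $\bar z$ from Lemma 4.2, we obtain

$$\delta l\ge\tfrac12\Omega(\lambda,\bar z)+\sum D^ka_k-C_0S+c\Gamma-C\vartheta.\tag{21}$$

By (17), $\bar z$ violates the finitely many linear conditions defining $\mathcal K$ by at most $C(\varepsilon+r^2+\|\omega\|_1)$. Apply the lemma of Hoffman (1952) on the orthogonal complement of their common kernel. The nearest point $\bar z'\in\mathcal K$ then satisfies

$$\|\bar z'-\bar z\|\le C\min\{r,\ \varepsilon+r^2+\|\omega\|_1\}.$$

Under $\mathcal R$, we have $|(F_a'\bar p,K'\bar p)|\le C\operatorname{dist}(\bar z,\mathcal K)$, so the same bound is achieved by a correction that leaves $\bar\xi$ unchanged. In either case, replacing $\bar z$ by $\bar z'$ changes $\Omega$ and the squared norm by $O(\vartheta+r\varepsilon)$.

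Take $\lambda\in M$ maximizing $\Omega(\lambda,\bar z')$. Since $C_0S\le c_1I\le c_1(\|\bar z\|^2+\sum a_k)$, inequality (21) yields

$$\varepsilon\ge c_1\Big(\|\bar z\|^2+\sum a_k\Big)+c\Gamma-C(\vartheta+r\varepsilon).$$

On the other hand, (13) gives $|\tilde u|\le C(|b|+|\delta y|)$ on $T_0$, and (17) gives $\|\delta y\|_\infty^2\le C(\|\bar z\|^2+I+r\|\omega\|_1)$. Therefore $r^2\le C(\|\bar z\|^2+\sum a_k+\Gamma+\vartheta)$, and

$$\varepsilon\ge cr^2-C(Br^3+r^2/B+r\varepsilon).$$

Choose $B$ so large that the terms with $1/B$ are absorbed, both here and in (21) written for $\bar z'$. For small $\rho,\varepsilon_0$ we get $r^2\le C\varepsilon$. This implies (19), and (21) now gives (20). ∎

**The upper estimate.**

PROPOSITION 4.2 *Let a schedule have $|R|=0$. Let $\bar z\in\mathcal Z$ have data $(\xi,y_0,b)$, where $\sqrt I,|y_0|,\|b\|_\infty\le r$ and $r$ is small. There is a process with this schedule, whose endpoints depend continuously on $(y_0,b)$, such that, uniformly for multipliers in a bounded set,*

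$$\delta p=\bar p+O(r^2),\qquad\delta l=\tfrac12\Omega(\lambda,\bar z)+\sum D^ka_k+O(S+r^3).\tag{22}$$

*Proof.* Use the feedback $u=\hat u+b+u^\perp$ on $T$ and $u=\hat u^{k\pm}+u^\perp$ on $W_k$. Here $u^\perp$ is the small solution of $g(y,u)=0$ orthogonal to $\ker g_u$, the kernel being taken at $\tau$ and at $\tau^k\pm$, respectively. For small $\eta$ and $r$, the implicit function theorem defines it near $\hat y$. The resulting points lie in $\mathcal C$ and have the required modes.

Start from $\hat y(\tau_0)+y_0$. Gronwall's inequality gives $\|\delta y\|_\infty\le Cr$. Thus $|\tilde u|\le Cr$ on $T$, $|\tilde u|\le C(r+|\tau-\tau^k|)$ on $W_k$, and $\|\omega\|_1\le Cr^2$ in (16). By (13) at $\tau^k\pm$, we have $L(\tau^k\pm,y,u)=O(r^2+|\tau-\tau^k|^2)$ on $W_k$. Now (12)–(14) and Lemma 4.2 give (22). ∎

COROLLARY 4.1 *Let $\mathcal B$ and $\mathcal R$ hold, and put $V_0(\sigma)=\frac12\langle G\xi,\xi\rangle+\sum D^ka_k$. Then $cI\le V_0\le CI$ and $V\ge0$. Moreover,*

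$$V(\sigma)\le\varepsilon<\varepsilon_0\ \Longrightarrow\ I+|R|\le C\varepsilon,\quad V_0(\sigma)\le\varepsilon+C(S+\varepsilon^{3/2});\tag{23}$$

$$|R|=0,\ I\text{ small}\ \Longrightarrow\ V(\sigma)\le V_0(\sigma)+C(S+I^{3/2}).\tag{24}$$

*Proof.* The bounds on $V_0$ follow from $I=\frac12|\xi|^2+\sum a_k$. For admissible processes $\delta l\le\delta J$. Hence Proposition 4.1 gives (23), and its case $\varepsilon=0$ gives $V\ge0$.

For (24), put $\Phi=(F_a,K)$. By $\mathcal R$ and the density of $L^\infty$ in $L^2$, the map $\bar z\mapsto\Phi'\bar p$ has a linear right inverse $P$ whose values have $\bar\xi=0$ and bounded $b$.

The minimizer $\bar z$ in (8) depends linearly on $\xi$. Its component $b$ is bounded. Indeed, let $\bar z'$ have data $(0,0,b')$. Then $\bar z$ is $\Omega$-orthogonal to $\bar z'-P\Phi'\bar p'$. Since $\|\bar y'\|_\infty\le C\|b'\|_1$, this gives

$$\Big|\int\langle\bar H_{uu}b,b'\rangle\Big|\le C|\xi|\,\|b'\|_1.$$

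The definiteness of $\bar H_{uu}$ on $\ker g_u$ implies $\|b\|_\infty\le C|\xi|$.

Apply Proposition 4.2 to $\bar z+P\phi$, where $|\phi|\le\sqrt I$. Then $\Phi(p)=\phi+O(I)$. By Brouwer's theorem, $\Phi(p)=0$ for some $\phi=O(I)$. The corresponding process is admissible and has $\delta J=\delta l$, so (22) gives (24). ∎

**Counting codes.** For a diagram $Y$, let $\operatorname{sq}(Y)$ be the sum of the squared lengths of all its rows and columns.

LEMMA 4.3 *A simple schedule satisfies*

$$\xi=h(\theta-m),\qquad a_k=h^2|Y_k|,\qquad S\le Ch^3\Big(|m-\theta|^3+\sum_k\operatorname{sq}(Y_k)\Big).\tag{25}$$

*If all rows and columns of the $Y_k$ have length at most $\ell$, then $W_k$ lies within $h(\ell+|m_k-\theta_k|)$ of $\tau^k$. Every code for which these distances are less than $\eta$ belongs to a simple schedule. A grid schedule that is not simple has $I+|R|\ge ch$ for small $h$.*

*Proof.* We have $I_k=\int(\tau^k-\tau)\chi_k$. Replacing $+-$ by $-+$ preserves $\xi_k$ and lowers $I_k$ by $h^2$. A word with a single switch has $\xi_k=h(\theta_k-m_k)$ and $I_k=\xi_k^2/2$. This proves the two equalities.

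Measure position in cells from the switch of the sorted word. The $i$th letter $+$ occupies $[i-1-n_i,\,i-n_i]$, where $n_i$ is the length of the $i$th row. If this cell lies to the left of the origin, it is within $n_i$ of it. The same holds for the letters $-$ on the right and the columns. The set $W_k$ is covered by these cells and by the segment between the origin and $\tau^k$. This gives the bound on $S$ and the two assertions that follow it.

Finally, a cell that meets $R$ in positive measure either lies in $R$, or crosses the edge of a window and lies in $R\cup W$. In both cases it contributes at least $ch$ to $I+|R|$. ∎

In particular, $V_0=h^2\mathcal E_\theta$ on simple schedules. Let $\mathsf p(n)$ be the number of diagrams with $n$ boxes. Hardy and Ramanujan (1918) proved that

$$\mathsf p(n)\sim\frac{e^{\pi\sqrt{2n/3}}}{4\sqrt3\,n}.\tag{26}$$

LEMMA 4.4 *(a) Among the diagrams with $n\ge1$ boxes, the proportion with $\operatorname{sq}(Y)\ge in^{3/2}$ is at most $Ce^{-ci}$, for all $i\ge0$.*

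*(b) If $n\to\infty$ and $\ell/\sqrt n\to\infty$, then the $\ell\times\ell$ square contains a family of $\exp((1+o(1))\pi\sqrt{2n/3})$ diagrams, all of size $(1+o(1))n$.*

*Proof.* (a) Since $\pi/\sqrt6>1$, formula (26) gives $\mathsf p(n-j)\le C\mathsf p(n)e^{-j/\sqrt n}$ for $0\le j\le n$. Let $Y$ have $k_j$ rows of length $j$, and put $b_j=j^2/(2n^{3/2})\le j/(2\sqrt n)$. Then

$$e^{b_jk_j}\le1+b_j\sum_{i\ge1}e^{ib_j}\mathbf 1_{\{k_j\ge i\}}.$$

Exactly $\mathsf p(n-\sum ji_j)$ diagrams have $k_j\ge i_j$ for all $j$. Multiplying over $j$ and averaging, we see that the mean of $\exp\sum b_jk_j$ is at most

$$C\prod_{j\le n}\Big(1+b_j\sum_{i\ge1}e^{-ij/(2\sqrt n)}\Big)\le C\exp\sum_{j\ge1}\frac{j^2}{2n^{3/2}\big(e^{j/(2\sqrt n)}-1\big)}\le C'.$$

Markov's inequality bounds the contribution of the rows. Transposition does the same for the columns.

(b) By (a), at least half of the diagrams of size $n$ have $\operatorname{sq}(Y)\le Cn^{3/2}$. Intersect them with the square. The columns beyond the $\ell$th form a diagram of size at most $Cn^{3/2}/\ell=o(n)$, and so do the rows beyond the $\ell$th. These two diagrams and the intersection determine $Y$. By (26), each intersection has at most $e^{o(\sqrt n)}$ preimages. ∎

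LEMMA 4.5 *Let $\mathsf N_\theta(E)$ be the number of codes of energy at most $E$. As $E\to\infty$, uniformly in $\theta$, it is asymptotic to the right side of (3) with $X=\varkappa\sqrt E$. Put $\zeta_E=\varkappa/(2\sqrt E)$. For the uniform distribution on these codes, $\sqrt{\zeta_E}\,m$ converges in law to the centered Gaussian vector with covariance $G^{-1}$.*

*Proof.* We use the following case of the Tauberian theorem of Ingham (1941). Let $\mathsf P$ be nondecreasing, and suppose that

$$\int_{0-}^\infty e^{-\zeta E}\,d\mathsf P(E)\sim c\,\zeta^be^{\varkappa^2/(4\zeta)}$$

as $\zeta\to0$ in every sector $|\arg\zeta|\le\phi<\pi/2$. Then $\mathsf P(E)\sim c\,\zeta_E^be^X/\sqrt{2\pi X}$.

Let $\mathsf P(E)$ count the tuples of diagrams with $\sum D^k|Y_k|\le E$. Its transform is the reciprocal of the denominator in (10). The transformation law of the Dedekind eta function (Andrews, 1976, Chapter 5) gives, in every such sector,

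$$\prod_{n\ge1}(1-e^{-n\zeta})^{-1}\sim\sqrt{\zeta/(2\pi)}\;e^{\pi^2/(6\zeta)}.$$

Therefore

$$\mathsf P(E)\sim\frac{e^X}{\sqrt{2\pi X}}\prod_k\sqrt{\frac{\zeta_ED^k}{2\pi}}.$$

It follows that $\mathsf P(E-a)/\mathsf P(E)=(1+o(1))e^{-\zeta_Ea}$ for bounded $\zeta_Ea$, and that this ratio is at most $Ce^{-\zeta_Ea/2}$ for all $a\ge0$. Now

$$\mathsf N_\theta(E)=\sum_m\mathsf P\big(E-\tfrac12\langle G(m-\theta),m-\theta\rangle\big).$$

After multiplication by $\zeta_E^{s/2}/\mathsf P(E)$, this is a dominated Riemann sum of mesh $\sqrt{\zeta_E}$ for

$$\int_{\mathbb R^s} e^{-\langle Gz,z\rangle/2}\,dz=(2\pi)^{s/2}(\det G)^{-1/2}.$$

Both assertions follow. ∎

In the rest of the paper, $E=\varepsilon/h^2$.

**Proof of (9).** For fixed $j$, the energy $\mathcal E^{(j)}_\theta$ is bounded uniformly in $\theta$. By Lemma 4.3, codes of bounded energy belong to simple schedules for large $N$, with $I=O(h^2)$ and $S=O(h^3)$. So (24) gives $V_N^{(j)}\le h^2\mathcal E_\theta^{(j)}+O(h^3)$.

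Apply (23), with $\varepsilon=V_N^{(j)}=O(h^2)$, to the $j$ best schedules. They are simple and have distinct codes of bounded energy. Each of these codes satisfies $h^2\mathcal E_\theta\le V_N^{(j)}+O(h^3)$. This is the reverse inequality. ∎

**Proof of Theorem 3.2(b).** Here $E\to\infty$ and $hE\to0$. By (23) and Lemma 4.3, the counted schedules are simple and have energy at most $CE$. Conversely, every code of energy at most $CE$ belongs to a simple schedule. Let $\mathcal S$ be the set of codes of the counted schedules, and let $\mathcal S_0=\{\mathcal E_\theta\le E\}$. By Lemma 4.5, it suffices to show that $|\mathcal S\triangle\mathcal S_0|=o(|\mathcal S_0|)$.

Say that a code has class $i\ge1$ if

$$(i-1)E^{3/2}\le\sum_k\operatorname{sq}(Y_k)<iE^{3/2}.$$

By (23)–(25), a code of class $i$ satisfies

$$\mathcal E_\theta\le E-CihE^{3/2}\ \Longrightarrow\ (m,Y)\in\mathcal S\ \Longrightarrow\ \mathcal E_\theta\le E_i:=\min\{CE,\ E+CihE^{3/2}\}.$$

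For fixed $i$, Lemma 4.5 gives $\mathsf N_\theta(E\pm CihE^{3/2})\sim\mathsf N_\theta(E)$. Each fixed class therefore contributes $o(|\mathcal S_0|)$ to the symmetric difference.

To sum over the classes, apply Lemma 4.4(a) with $m$ and the sizes $|Y_k|\le CE$ fixed. The number of codes of class $i$ in $\mathcal S\cup\mathcal S_0$ is at most

$$Ce^{-ci}\,\mathsf N_\theta(E_i)\le Ce^{-ci+CihE}|\mathcal S_0|\le Ce^{-ci/2}|\mathcal S_0|.$$

Dominated convergence completes the proof. ∎

**Upper bounds in Theorems 3.2(a) and 3.3.** In both cases $\varepsilon\to0$ and $h=o(\sqrt\varepsilon)$. A counted schedule has $I+|R|\le C\varepsilon$. Call a cell *stray* if it meets, in positive measure, either $R$ or the part of $W$ farther than $\varepsilon^{1/4}$ from the corners. Each stray cell contributes at least $c\varepsilon^{1/4}h$ to $I+|R|$, so there are at most $C\varepsilon^{3/4}N$ of them.

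Reset each stray cell to the reference mode at its midpoint, choosing either side if the midpoint is a corner. The result is a simple schedule; denote its code by $(m,Y)$. By the binomial estimate, the number of preimages of this schedule is at most

$$\exp\big(CN\varepsilon^{3/4}\log(1/\varepsilon)\big)=e^{o(\sqrt E)}.$$

The reset changes $\xi$ by $o(\sqrt\varepsilon)$, and any pieces it adds to $W$ contribute $O(h^2)$ to $I$. In the windows, $D^k|\tau-\tau^k|-C_0|\tau-\tau^k|^2\ge0$, so the removed pieces may be dropped from (20). The retained pieces contribute $O(\varepsilon^{5/4})$ to $S$. Hence

$$\tfrac12\Omega(\lambda,\bar z')+h^2\sum D^k(\lambda)|Y_k|\le\delta l+o(\varepsilon),\qquad\lambda\in\Lambda.\tag{27}$$

The number of choices for $m$ and the sizes $|Y_k|$ is polynomial in $E$. By (26), the logarithm of the count is therefore at most

$$\pi\sqrt{2/3}\,\max\sum_k\sqrt{|Y_k|}+o(\sqrt E),$$

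where the maximum is over the codes just obtained.

For Theorem 3.2(a), use admissible processes with $\delta J\le\varepsilon+o(\varepsilon)$. Since $\Omega\ge0$ on $\mathcal K$, (27) gives $\sum D^k|Y_k|\le(1+o(1))E$. The Cauchy–Schwarz inequality yields the bound $(\varkappa+o(1))\sqrt E$.

For Theorem 3.3, Condition $\mathcal B$ shows that the set (11) is bounded, so $\varkappa^*<\infty$. Taking $\bar z=0$ shows that $\varkappa^*>0$. Fix $\lambda_*\in M$ and $\kappa\in(0,1)$, and use

$$\Lambda=M\cup(M_0+\kappa\lambda_*).$$

Proposition 4.1 may require a smaller window and a smaller radius for this set. The count does not depend on the window. By (19) for $\Lambda=M$, the processes in question eventually lie within any smaller radius.

We have $\delta l\le(1+\kappa)\varepsilon$ on $\Lambda$. Inequality (27) for $\lambda\in M$ gives $\|\bar z'\|^2+h^2\sum|Y_k|\le C_1\varepsilon$ for large $N$, with $C_1$ independent of $\kappa$. By linearity in $\lambda$, the left side of (27) is then at most $(1+C_2\kappa)\varepsilon$ for every $\lambda\in M_0$, with $C_2$ independent of $\kappa$. Rescaling and comparing with (11), we get

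$$\pi\sqrt{2/3}\sum_k\sqrt{|Y_k|}\le\varkappa^*\sqrt{(1+C_2\kappa)E}.$$

It remains to let $\kappa\to0$. ∎

**Lower bounds in Theorems 3.2(a) and 3.3.** Fix positive numbers $\bar a_k$ and apply Lemma 4.4(b) with $\ell=\lfloor\varepsilon^{1/4}/h\rfloor$. We obtain

$$\exp\Big((1+o(1))\,\pi\sqrt{2E/3}\sum_k\sqrt{\bar a_k}\Big)\tag{28}$$

tuples of diagrams. For any $m=O(\sqrt E)$, they define simple schedules with $a_k=\varepsilon\bar a_k+o(\varepsilon)$, $I=O(\varepsilon)$ and $S=o(\varepsilon)$. The sets $W_k$ shrink to the corners. All estimates below are uniform over these tuples.

For Theorem 3.2(a), take $m=0$ and $\sum D^k\bar a_k<1$. By (24), all these schedules have $V\le\varepsilon$ for large $N$. Maximizing $\sum\sqrt{\bar a_k}$ proves the lower bound.

For Theorem 3.3, fix $(\bar a,\bar z)$ for which (11) is strict, all $\bar a_k$ are positive and $\bar u$ is bounded. Such pairs give the same supremum. Indeed, elements with bounded $\bar u$ are dense in $\mathcal Z$, and a finite-dimensional correction makes the approximation preserve $\bar p$.

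Choose $m$ so that $\xi=\sqrt\varepsilon\,\bar\xi+O(h)$. Apply Proposition 4.2, taking $y_0$ and $b$ from $\sqrt\varepsilon\,\bar z$. Put $\Phi=(J-J(\hat p),F_a,K)$, and let $\lambda$ act on the values of $\Phi$ through $(\alpha_0,\alpha,\beta)$. Since $h=o(\varepsilon)$ and $l_p\bar p=0$, formula (22) gives, for some fixed $\kappa\in(0,1)$,

$$\Phi(p)=\sqrt\varepsilon\,\Phi'\bar p+\varepsilon\phi,\qquad|\phi|\le C,\qquad\max_{\lambda\in M_0}\lambda\phi\le1-\kappa.\tag{29}$$

Near $\hat p$, the violation equals $\mathsf v(\Phi(p))$, where $\mathsf v$ is the support function of the set

$$\Big\{\alpha_0\ge0,\ \alpha\ge0,\ \alpha_0+\sum\alpha_i+\sum|\beta_j|\le1\Big\}.$$

Since $\bar z\in\mathcal K$, we have $\mathsf v(\Phi'\bar p)=0$.

We now correct $\phi$ by needle variations. Consider the solutions of $\dot z=Az$ of two kinds: those with an arbitrary initial value, and those that vanish up to an interior non-corner point $\tau$ and start there from $\varphi(\hat y,u)-\varphi(\hat y,\hat u)$, $u\in U(\tau)$. Let $\mathcal V$ be the convex cone generated by the corresponding vectors $\Phi'\,(z(\tau_0),z(\tau_1))$.

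Suppose that $(\alpha_0,\alpha,\beta)$, with $\alpha_0,\alpha\ge0$, is nonnegative on $\mathcal V$. Solve $\dot\psi=-\psi A$, $\psi(\tau_1)=-l_{y_1}$. The variations of the first kind give $\psi(\tau_0)=l_{y_0}$. Those of the second kind give the maximum condition, and hence $\psi\varphi_u\Pi=0$. With $\nu=\psi\varphi_ug_u^\dagger$ we obtain a multiplier. The minimax theorem therefore gives

$$\inf_{\phi'\in\mathcal V}\mathsf v(\phi+\phi')\le\max\Big\{0,\ \max_{\lambda\in M_0}\lambda\phi\Big\}\le1-\kappa.$$

The vectors $\phi$ allowed in (29) form a compact set. Hence there is a fixed finite subset of $\mathcal V$ which contains, for each of them, some $\phi'$ with $\mathsf v(\phi+\phi')<1-\kappa/2$.

Realize $\varepsilon\phi'$ by a change of the initial state and finitely many needles, all of size $O(\varepsilon)$. Place needles with the same base point side by side, and round them to whole cells. The rounding error is $O(h)=o(\varepsilon)$. On each needle, keep $g=0$ by a feedback as in Proposition 4.2. Its mode is constant, and it stays in $\mathcal C$ by the hypothesis of the theorem.

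Before this change, the state tends uniformly to $\hat y$, the control tends uniformly to $\hat u$ outside $W$, and the linearization of the feedback system tends to $A$ in $L^1$. By variation of constants, the change adds $\varepsilon\phi'+o(\varepsilon)$ to $\Phi(p)$. Since $\mathsf v$ is sublinear, the new violation is at most $\varepsilon$ for large $N$. The needles stay at a fixed distance from the corners, so the schedules counted in (28) remain distinct. Taking the supremum over $(\bar a,\bar z)$ completes the proof. ∎

**Proof of (10).** We claim that $\log\mathcal N_N(Eh^2)\le C(1+\sqrt E)$ for all $N$ and $E\ge0$. Otherwise the quotient of the two sides tends to infinity along a sequence. Since $\mathcal N_N\le\mu^N$, this forces $N\to\infty$ and $Eh^2\to0$. A subsequence with bounded $E$ contradicts (9), and one with $E\to\infty$ contradicts Theorem 3.2(a).

Consequently $V_N^{(j)}/h^2\ge c(\log j)^2-C$. The same bound holds for $\mathcal E_\theta^{(j)}$, by Lemma 4.5. Thus (9) can be summed term by term, and the left side of (10) equals $\sum_je^{-\zeta\mathcal E_\theta^{(j)}}+o(1)$. Euler's product for the generating function of $\mathsf p(n)$ gives the right side. ∎

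**Verification of Example 3.2.** The switching function is $t+t|t|/2$, and (7) gives $D^1=G=1$. Let $\varepsilon=c_*h$ with $c_*$ small. By (23) and Lemma 4.3, all counted schedules are simple and have $I\le C\varepsilon$. Substitute $\delta x=Z_1+\xi\mathbf 1_{\{t>0\}}$ into the cost, and use $I^2\le|W|S\le2\sqrt I\,S$. This gives

$$V=I+\tfrac12S+\int_{-1}^1Z_1^2+2\xi\int_0^1Z_1\ \ge\ I+\tfrac14I^{3/2}-2|\xi|I.$$

In particular, $I\le(1+o(1))\varepsilon$.

If $|\xi|>\sqrt I/16$, then $|Y_1|\le(511/512+o(1))E$. By (26), there are $o(\mathsf N_\theta(E))$ such schedules. Otherwise $I+I^{3/2}/8\le\varepsilon$, so that $\mathcal E_\theta=I/h^2\le E-hE^{3/2}/9$ for large $N$. Since $hE=c_*$, Lemma 4.5 gives

$$\limsup_{N\to\infty}\frac{\mathcal N_N(c_*h)}{\mathsf N_\theta(E)}\le e^{-\varkappa c_*/18}<1.$$

Hence (3) fails for $\varepsilon=c_*h$. ∎
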